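# The Exact Complexity of Levenberg–Marquardt Line Search Methods for Hölder Metrically Subregular Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case iteration and evaluation complexities of the Levenberg–Marquardt method with parameter $\mu=\xi\|h\|^\eta+\omega\|\nabla h\,h\|^\eta$ and a monotone or nonmonotone Armijo line search. The mapping $h$ has a Lipschitz gradient and is Hölder metrically subregular of order $\delta$. For $\xi=0$, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-2-\eta})$ iterations, which is worse than steepest descent. For $\xi>0$, the exponent is $\max\{2,\eta-1\}$ if $\delta\le 1/2$, with an additional logarithm at $\eta=3$, and it is $\max\{2,\eta-3\}$ if $\delta>1/2$. Each exponent is attained by a single mapping with bounded level sets in a fixed dimension. An analytic example in two unknowns shows that an exact line search does not remove the slowdown for $\xi=0$.

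## 1 Introduction

Let $h:\mathbb R^m\to\mathbb R^n$ be continuously differentiable, and suppose that the system
$$h(x)=0,\qquad x\in\mathbb R^m,$$
has a nonempty solution set $\Omega$, whose points need not be isolated. The associated merit function is $\psi:=\frac12\|h\|^2$. Its gradient is $\nabla\psi=\nabla h\,h$, where $\nabla h$ is the transposed Jacobian. The mapping is *Hölder metrically subregular* of order $\delta\in\,]0,1]$ at $x^*\in\Omega$ if, for some $\beta>0$,
$$\beta\operatorname{dist}(x,\Omega)\le\|h(x)\|^\delta\quad\text{for all $x$ near $x^*$}.\tag{1}$$

At a point $x_k$, the Levenberg–Marquardt direction $d_k$ is the minimiser of
$$\|h(x_k)+\nabla h(x_k)^Td\|^2+\mu_k\|d\|^2.\tag{2}$$
For mappings satisfying (1), Ahookhosh et al. [1] proposed parameters of the form
$$\mu_k=\xi\|h(x_k)\|^\eta+\omega\|\nabla\psi(x_k)\|^\eta,\qquad \eta>0,\quad \xi,\omega\ge0.\tag{3}$$
This family contains the choices $\|h\|^2$ of Yamashita and Fukushima [16], $\|h\|$ of Fan and Yuan [6], and $\|\nabla\psi\|$ of Fischer [7].

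When the step $d_k$ is rejected, one can either increase $\mu_k$ or shorten the step. For the first strategy, bounds of order $\varepsilon^{-2}$, in some cases with a logarithmic factor, are known on the number of iterations needed to reach $\|\nabla\psi\|\le\varepsilon$; see [4, 8, 12, 13]. This is also the exact order for steepest descent [5]. Lower bounds that are matched by suitable Gauss–Newton methods were recently given in [17].

The second strategy is more delicate. Without regularisation, Newton and Gauss–Newton line search methods can fail to approach stationarity, as shown by Powell [10] and Mascarenhas [9]. Ahookhosh, Fleming and Vuong [2] combined (3) with a nonmonotone Armijo rule. They proved global convergence of the resulting method, LMLS, and applied it successfully to biochemical reaction networks.

### 1.1 Motivation and contribution

The complexity announced for LMLS in [2] is $\mathcal O(\varepsilon^{-2})$. However, the constant in [2, Theorem 2.3] contains the reciprocal of a step-size bound that itself depends on $\varepsilon$. Written out, the estimate has order $\varepsilon^{-2-4\eta}$. Its proof also requires $\xi>0$, although $\xi=0$ is an admissible parameter. We therefore ask: *what is the true complexity of LMLS, and how does it depend on $\xi$, $\eta$ and $\delta$?*

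As in the experiments of [2], we normalise $\xi+\omega=1$. We prove that the worst-case number of iterations is, uniformly in $\xi\in[0,1]$, of exact order
$$B_\delta(\varepsilon):=\begin{cases}\displaystyle \frac1{\varepsilon^2}\int_\varepsilon^1\frac{r^2\,dr}{\xi r^\eta+\omega\varepsilon^\eta}&\text{if }\delta\le\frac12,\\[3mm] \displaystyle\frac1{\varepsilon^2(\xi+\omega\varepsilon^\eta)}+\varepsilon^{3-\eta}&\text{if }\delta>\frac12.\end{cases}\tag{4}$$

In the range $\eta<4\delta$ of [2], with (1) imposed at every zero, the announced order is thus correct for $\xi>0$, with a constant proportional to $1/\xi$. It is false for $\xi=0$, where Fischer's parameter, for example, gives $\varepsilon^{-3}$. The order of subregularity matters only through whether it exceeds $1/2$. To our knowledge, neither these upper bounds nor any lower bound beyond $\varepsilon^{-2}$ was known for this family of methods.

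Our examples prescribe the iterates first and interpolate afterwards, as in [5, 9]. To keep them bounded, we adapt Whitney's idea [15] of a function that is nonconstant along a fractal arc of critical points. The slowdown comes from a rotation of the residual, which does not change $\psi$ but makes the subproblem (2) ill-conditioned.

Section 2 proves the upper bounds, and Section 3 constructs the slow mappings. Section 4 combines the two. Section 5 gives the analytic example, and Section 6 concludes.

## 2 Upper bounds for the line search method

Fix $\bar\alpha>0$, $\rho,\sigma\in\,]0,1[$ and $\theta_{\max}\in[0,1[$. Let $\mathcal A:=\{\bar\alpha\rho^\ell:\ell=0,1,\dots\}$, and abbreviate
$$r_k:=\|h(x_k)\|,\qquad J_k:=\nabla h(x_k)^T,\qquad g_k:=\nabla\psi(x_k),$$
$$\Delta_k:=-g_k^Td_k=\|J_kd_k\|^2+\mu_k\|d_k\|^2.$$

**Algorithm LMLS** [2]. Set $D_0=\psi(x_0)$. While $r_k>\varepsilon$ and $\|g_k\|>\varepsilon$:

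1. Compute $d_k$ from (2) and (3).
2. By backtracking, find the largest $\alpha_k\in\mathcal A$ with $\psi(x_k+\alpha_kd_k)\le D_k-\sigma\alpha_k\Delta_k$.
3. Set $x_{k+1}=x_k+\alpha_kd_k$ and $D_{k+1}=(1-\theta_k)\psi(x_{k+1})+\theta_kD_k$, where $\theta_k\in[0,\theta_{\max}]$.

Let $N_i(\varepsilon)$ and $N_f(\varepsilon)$ be the numbers of iterations and of evaluations of $h$. All bounds below hold for every choice of the weights $\theta_k$.

For $\Lambda\ge1$, let $\mathcal H_\delta(\Lambda)$ consist of the pairs $(h,x_0)$, in any dimensions, with the following properties:

- **(H1)** $\nabla h$ is $\Lambda$-Lipschitz on $\mathbb R^m$, and $\|h(x_0)\|\le\Lambda$.
- **(H2)** The level set $\{\psi\le\psi(x_0)\}$ has diameter at most $\Lambda$, and $\|\nabla h\|\le\Lambda$ on it.
- **(H3)** $\Omega\ne\emptyset$, and $\operatorname{dist}(x,\Omega)\le\Lambda\|h(x)\|^\delta$ whenever $\|h(x)\|\le1/\Lambda$.

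These classes grow when $\Lambda$ increases or $\delta$ decreases. If $h(x_0)\neq0$, the gradient is Lipschitz, the level set is bounded and (1) holds at every zero, then $(h,x_0)$ belongs to one of them, by compactness.

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $\eta,\bar\alpha,\rho,\sigma,\theta_{\max}$ and, in upper bounds on the complexity, on $\delta$ and $\Lambda$. In particular, $C$ is independent of $\xi$, $\varepsilon$ and $k$. The notation $A\asymp B$ means $A\lesssim B\lesssim A$.

We begin with a step-size estimate that retains the dependence on the residual.

**Proposition 2.1.** *Let $(h,x_0)\in\mathcal H_\delta(\Lambda)$. At every iteration, $\psi(x_k)\le D_k\le\psi(x_0)$ and*
$$\Delta_k\gtrsim\|g_k\|^2,\qquad D_k-D_{k+1}\gtrsim\alpha_k\Delta_k,\tag{5}$$
$$\alpha_k\gtrsim\min\Big\{1,\frac{\Delta_k}{r_k\|d_k\|^2}\Big\}\ge\min\Big\{1,\frac{\mu_k}{r_k}\Big\}.\tag{6}$$

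*Proof.* The first assertion follows inductively from Steps 2 and 3. Hence $\|J_k\|\le\Lambda$ and $\mu_k\lesssim1$. Now (5) follows from
$$\Delta_k=g_k^T(J_k^TJ_k+\mu_kI)^{-1}g_k,\qquad D_k-D_{k+1}=(1-\theta_k)(D_k-\psi(x_{k+1})).$$

For (6), we drop the index $k$. Since $\Delta\le r\|Jd\|\le r\sqrt\Delta$, we have $\Delta\le r^2$. Let
$$0<\alpha\le(1-\sigma)\min\Big\{1,\frac{\Delta}{2\Lambda r\|d\|^2}\Big\}.$$
Then $\|h(x)+\alpha Jd\|^2\le r^2-2\alpha\Delta+\alpha^2\Delta\le r^2$. The norm $E$ of the Taylor remainder satisfies
$$E\le\tfrac12\Lambda\alpha^2\|d\|^2\le\frac{(1-\sigma)\alpha\Delta}{4r}\le r.$$
Consequently,
$$\psi(x+\alpha d)\le\psi(x)-\alpha\Delta+\tfrac12\alpha^2\Delta+2rE\le\psi(x)-\sigma\alpha\Delta.$$
Every such $\alpha$ passes the test in Step 2, which proves (6). ∎

The next result explains the role of $\delta=1/2$. For an isolated zero, its qualitative content is [1, Proposition 1].

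**Proposition 2.2.** *Let $(h,x_0)\in\mathcal H_\delta(\Lambda)$ with $\delta>1/2$. There is $r_*>0$, depending only on $\delta$ and $\Lambda$, such that:*

*(i) $\operatorname{dist}(x,\Omega)\lesssim\|h(x)\|$ whenever $\|h(x)\|\le r_*$;*

*(ii) $\|g_k\|\gtrsim r_k$ and $\alpha_k\gtrsim\min\{1,r_k^{\eta-3}\}$ whenever $r_k\le r_*$.*

*Proof.* (i) Let $s_0>0$ be small in terms of $\delta$ and $\Lambda$. By (H3), a small $r_*$ ensures $t:=\operatorname{dist}(x,\Omega)\le s_0$. We may assume $t>0$. Write $x=z+tu$ with $z\in\Omega$ and $\|u\|=1$, and put
$$\varphi(s):=\operatorname{dist}(z+su,\Omega)/s.$$

For $s\le s_0$, let $z'$ be a zero nearest to $z+2su$, so that $\|z'-z\|\le4s$. Taylor expansion at $\bar z:=(z+z')/2$ gives
$$\|h(\bar z)\|\le\tfrac18\Lambda\|z'-z\|^2\le2\Lambda s^2.$$
Moreover, $\|z+su-\bar z\|=\frac12\operatorname{dist}(z+2su,\Omega)$. Applying (H3) at $\bar z$ yields
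$$\varphi(s)\le\varphi(2s)+\Lambda(2\Lambda)^\delta s^{2\delta-1}.$$

Start from $\varphi(t)=1$ and double the argument until it reaches some $s\in\,]s_0/2,s_0]$. Since $2\delta>1$, the errors sum to at most $1/2$ for small $s_0$, so $\varphi(s)\ge1/2$. By (H3), again for small $s_0$,
$$\|h(z+su)\|\ge\min\big\{1/\Lambda,\,(s/(2\Lambda))^{1/\delta}\big\}\ge2\Lambda s^2.$$
It follows that $\|\nabla h(z)^Tu\|\ge\frac32\Lambda s$. As $t\le s$, we conclude that
$$\|h(x)\|\ge\tfrac32\Lambda st-\tfrac12\Lambda t^2\ge\tfrac12\Lambda s_0t.$$

(ii) Let $x_k+e$ be a zero nearest to $x_k$. By (i), $\|e\|\lesssim r_k$ and $\|h(x_k)+J_ke\|\lesssim r_k^2$. After reducing $r_*$,
$$r_k^2+g_k^Te=h(x_k)^T(h(x_k)+J_ke)\le r_k^2/2.$$
Thus $\|g_k\|\gtrsim r_k$, whence $\Delta_k\gtrsim r_k^2$ and $\mu_k\gtrsim r_k^\eta$. Comparing $d_k$ with $e$ in (2), as in [16], gives $\|d_k\|^2\lesssim r_k^2+r_k^{4-\eta}$. Substitution in (6) completes the proof. ∎

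From now on, put $M_\varepsilon(r):=\xi r^\eta+\omega\varepsilon^\eta$.

**Theorem 2.3.** *If $(h,x_0)\in\mathcal H_\delta(\Lambda)$ and $\varepsilon\le1/2$, then $N_i(\varepsilon)\lesssim B_\delta(\varepsilon)$.*

*Proof.* Call an index $k<N_i(\varepsilon)$ *lagging* if $\psi(x_k)<D_k/4$. Such an index satisfies $k\ge1$ and
$$\varepsilon^2/2<D_k\le\tfrac14(1+3\theta_{\max})D_{k-1}.$$
There are therefore $\mathcal O(\log(1/\varepsilon))$ lagging indices.

For $R=2^{-j}\Lambda>\varepsilon$ with $j\ge0$, let $I_R$ contain the other indices with $R/2<r_k\le R$. They satisfy $D_k\le2R^2$. Since $D_k$ is nonincreasing,
$$\sum_{k\in I_R}(D_k-D_{k+1})\le2R^2.$$
By Proposition 2.1, each term is $\gtrsim\varepsilon^2\min\{1,M_\varepsilon(R)/R\}$. Hence
$$|I_R|\lesssim\varepsilon^{-2}\Big(R^2+\frac{R^3}{M_\varepsilon(R)}\Big).\tag{7}$$
Now $R^3/M_\varepsilon(R)\asymp\int_R^{2R}r^2M_\varepsilon(r)^{-1}dr$, and $M_\varepsilon(r)\asymp M_\varepsilon(1)\le1$ on $[1/2,2\Lambda]$. Summing (7) proves the theorem for $\delta\le1/2$.

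For $\delta>1/2$, use (7) only at the boundedly many levels $R>r_*$. They contribute $\lesssim\varepsilon^{-2}/M_\varepsilon(1)$. At the remaining levels, Proposition 2.2 gives $D_k-D_{k+1}\gtrsim R^2\min\{1,R^{\eta-3}\}$, so
$$|I_R|\lesssim1+R^{3-\eta}.\tag{8}$$
These terms sum to $\mathcal O(\log(1/\varepsilon)+\varepsilon^{3-\eta})$. ∎

The argument uses only $\xi r_k^\eta+\omega\|g_k\|^\eta\lesssim\mu_k\lesssim1$. It therefore covers the bounded variable weights $\xi_k,\omega_k$ of [2], with $(\xi,\omega)$ proportional to their lower bounds.

## 3 Mappings on which the line search is slow

We use two classical results.

**Fact 3.1** (Assouad [3]). *There are $m_0\in\mathbb N$, $c>0$ and $\Gamma:[0,1]\to\mathbb R^{m_0}$ such that $\Gamma(0)=0$ and*
$$c|a-a'|\le\|\Gamma(a)-\Gamma(a')\|^2\le|a-a'|\quad\text{for all }a,a'\in[0,1].$$

**Fact 3.2** (Whitney [14]; see [11, Chapter VI]). *Let $y_k$ be points of a Euclidean space $Y$. Suppose that $f_k\in\mathbb R$ and $p_k\in Y$ satisfy $|f_k|+\|p_k\|\le C$ and*
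$$\|p_j-p_k\|\le C\|y_j-y_k\|,\qquad |f_j-f_k-p_k^T(y_j-y_k)|\le C\|y_j-y_k\|^2\tag{9}$$
*for all $j,k$. Then some function $\chi$ satisfies $\chi(y_k)=f_k$ and $\nabla\chi(y_k)=p_k$ for all $k$. Moreover, $\chi$, $\nabla\chi$ and the Lipschitz constant of $\nabla\chi$ are bounded in terms of $C$ and $\dim Y$.*

### 3.1 A bounded path that forces backtracking

Put $\bar\theta:=(1+\theta_{\max})/2$. Consider a sequence $1=a_0>a_1>\dots>0$ whose decrements $\tau_k:=a_k-a_{k+1}$ satisfy
$$\tfrac12\tau_k\le\tau_{k+1}\le2\tau_k,\qquad a_{k+1}\tau_{k+1}\ge\bar\theta a_k\tau_k.\tag{10}$$
Let $z_k\in\mathbb C\cong\mathbb R^2$ satisfy $|z_k|=1$ and $|z_{k+1}-z_k|^2\le16\tau_k$. Let $\mathbf e_k=(1,0)$ for even $k$ and $\mathbf e_k=(0,1)$ for odd $k$. For a constant $\lambda\in\,]0,1]$, define
$$y_k:=\big(z_k,\ \lambda\Gamma(a_k),\ \lambda\sqrt{\tau_k}\,\mathbf e_k\big)\in Y:=\mathbb C\times\mathbb R^{m_0}\times\mathbb R^2,\qquad s_k:=y_{k+1}-y_k.$$
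Then $\|y_k\|<2$ and, for $j\ne k$,
$$\|s_k\|^2\le|z_{k+1}-z_k|^2+4\lambda^2\tau_k,\qquad \max\{\tau_j,\tau_k\}\le2|a_j-a_k|\lesssim\|y_j-y_k\|^2.\tag{11}$$

Let $P(y)$ be the squared distance from $y$ to the compact convex set of points of norm at most $2$ whose last two coordinates are nonnegative. Its gradient is Lipschitz.

**Lemma 3.3.** *Let $(f_k,p_k)$ be data with $|f_k|+\|p_k\|\lesssim1$ and $|f_{k+1}-f_k|\lesssim\tau_k$.*

*(i) If $\|p_k\|\lesssim\sqrt{\tau_k}$, then (9) holds with $C\lesssim1$.*

*(ii) If (9) holds with $C\lesssim1$, the interpolant $\chi$ can be taken constant outside the ball of radius $3$. It satisfies $|\chi(y_k+ts_k)-f_k|\lesssim t^2\tau_k$ for $t\ge1$.*

*(iii) Both $P$ and $\nabla P$ vanish at every $y_k$, and $P(y_k+ts_k)\ge\lambda^2(1-\rho)^2t^2\tau_k$ for $t\ge1/\rho$.*

*Proof.* For (i), note that (11) gives $|f_j-f_k|\lesssim\|y_j-y_k\|^2$ and $\|p_j\|+\|p_k\|\lesssim\|y_j-y_k\|$ when $j\neq k$.

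For (ii), multiply the function in Fact 3.2 by a fixed cutoff. By (9) and (11), $|p_k^Ts_k|+\|s_k\|^2\lesssim\tau_k$, so Taylor's formula gives the estimate.

For (iii), every $y_k$ belongs to the convex set, while one of the last two coordinates of $y_k+ts_k$ equals $\lambda(1-t)\sqrt{\tau_k}$. ∎

The following criterion shows that a prescribed sequence is a run of LMLS.

**Lemma 3.4.** *Suppose that (10) holds, that $\alpha_k\in\mathcal A$, and that $(x_{k+1}-x_k)/\alpha_k$ is the direction given by (2) and (3) at $x_k$. Suppose also that*
$$\alpha_k\Delta_k\le\psi(x_k)-\psi(x_{k+1})\le2a_k\tau_k,\tag{12}$$
$$\psi(x_k+t(x_{k+1}-x_k))\ge\psi(x_k)+\frac{4a_k\tau_k}{1-\theta_{\max}}\quad\text{for all }t\ge1/\rho.\tag{13}$$
*Then LMLS, started at $x_0$, generates these points until it stops.*

*Proof.* If it has generated $x_0,\dots,x_k$, then Step 3 and (10) give
$$0\le D_k-\psi(x_k)\le\sum_{j<k}\theta_{\max}^{k-j}\,2a_j\tau_j\le\frac{4\theta_{\max}}{1-\theta_{\max}}a_k\tau_k.$$
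All trial step-sizes larger than $\alpha_k$ are rejected by (13), and $\alpha_k$ is accepted by (12). ∎

### 3.2 A rotating residual

The main construction prescribes the size $G(a)$ of the gradient as a function of the size $a$ of the residual.

**Proposition 3.5.** *There are constants $\gamma_0\in\,]0,1]$ and $\Lambda_0$, depending only on $\eta,\bar\alpha,\rho,\sigma,\theta_{\max}$, with the following property. Let either $\underline a=1/2$, or $\underline a=0$ and $\eta\ge2$. Let $G:[\underline a,1]\to[0,\infty[$ be nondecreasing and $\gamma_0$-Lipschitz, and let it vanish exactly at $\underline a$. Then there is $(h,x_0)\in\mathcal H_{1/2}(\Lambda_0)$, with $h:\mathbb R^{m_0+6}\to\mathbb R^4$, such that for every $\varepsilon>0$,*
$$N_i(\varepsilon)\gtrsim\int_{\{G>\varepsilon\}}\frac{a^2\,da}{G(a)^2\,(\xi a^\eta+\omega G(a)^\eta)}.\tag{14}$$
*If $\underline a=1/2$, the pair belongs to $\mathcal H_1(\Lambda_0)$.*

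*Proof.* Define
$$C_0:=2^{\eta+2},\quad C_1:=2+6C_0,\quad T:=2+36C_0,\quad c_0:=\min\{\rho,\bar\alpha/4\},\quad\lambda:=\frac{c_0}{2\sqrt{TC_1^\eta}}.$$
The constant $\gamma_0$ will be small in terms of these numbers and $\theta_{\max}$.

*Step 1: the path.* On $]\underline a,1]$ we have $G(a)\le\gamma_0a$ and
$$M(a):=\xi a^\eta+\omega G(a)^\eta\le a^\eta\le4a^2.$$
Put $\tau(a):=TM(a)G(a)^2/a^2$, and define
$$a_0=1,\qquad a_{k+1}=a_k-\tau(a_k),\qquad b_k=G(a_k),\qquad M_k=M(a_k).$$
Since $\tau_k\le4Tb_k^2$, we have
$$\tau_k\le4T\gamma_0^2(a_k-\underline a),\qquad b_k-b_{k+1}\le4T\gamma_0^2b_k.$$
For small $\gamma_0$, it follows that $a_k\downarrow\underline a$, that (10) holds, and that $\tau(a)\ge\tau_k/2$ on $[a_{k+1},a_k]$.

Let $\alpha_k$ be the largest element of $\mathcal A$ not exceeding $M_k/a_k$. Then $c_0M_k/a_k\le\alpha_k\le4$. Set
$$z_0=1,\qquad z_{k+1}=z_k\exp\big(-i\arcsin(\alpha_kb_k/a_k)\big).$$
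Thus $|z_{k+1}-z_k|\le2\alpha_kb_k/a_k$, which implies
$$|z_{k+1}-z_k|^2\le16\tau_k,\qquad b_k|z_{k+1}-z_k|\le2\tau_k.\tag{15}$$
This defines the path $y_k$. With $u_k:=s_k/\alpha_k$ and $\nu_k:=(iz_k,0,0)\in Y$, we obtain
$$\nu_k^Tu_k=-\frac{b_k}{a_k},\qquad \|u_k\|\le\frac{2b_k}{a_k}+\frac{b_k}{\sqrt{C_1^\eta M_k}}.\tag{16}$$

*Step 2: the prescribed gradients.* Fix $k$ and drop the index. For $t\in[b,C_1b]$, let
$$\mu:=\xi(a^2+b^2)^{\eta/2}+\omega t^\eta.$$
For small $\gamma_0$, we have $\mu\le(2a)^\eta\le C_0a^2$ and $\mu\le C_1^\eta M$. By (16),
$$\mu\|u\|^2\le9C_0b^2\le a^2/4,\qquad \mu\|u\|\le3C_0b.$$
Hence the larger root $e$ of $e^2-ae+\mu\|u\|^2=0$ lies in $[a/2,a]$. Define
$$p:=b\nu-\mu u/e.\tag{17}$$
The number $(b^2+a^2\|p\|^2)^{1/2}$ depends continuously on $t$ and belongs to $[b,C_1b]$. By the intermediate value theorem, we can choose $t$ equal to this number. This fixes $\mu_k$, $e_k$ and $p_k$.

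*Step 3: interpolation.* We have
$$\|p_k-b_k\nu_k\|=\frac{\mu_k\|s_k\|}{e_k\alpha_k}\le\frac{2C_1^\eta}{c_0}\|s_k\|\lesssim\sqrt{\tau_k}.$$
By Lemma 3.3(i), the data $(a_k,p_k-b_k\nu_k)$ and $(b_k,0)$ satisfy (9). So do the data $(0,b_k\nu_k)$. Indeed, for $j<k$, (11) and (15) give
$$\|b_j\nu_j-b_k\nu_k\|\le a_j-a_k+|z_j-z_k|\lesssim\|y_j-y_k\|,$$
$$b_j|z_j-z_k|\le2(b_j-b_k)+\sum_{l=j}^{k-1}b_l|z_{l+1}-z_l|\le4(a_j-a_k)\lesssim\|y_j-y_k\|^2.$$

Adding the data, we obtain an interpolant $\phi_0$ of $(a_k,p_k)$. Let $\chi$ interpolate $(b_k,0)$. If $\underline a=1/2$, we arrange $\phi_0\ge1/4$ by composing it with a fixed smooth function that is at least $1/4$ and is the identity on $[1/2,\infty[$. This preserves the data and the conclusions of Lemma 3.3(ii).

*Step 4: the mapping.* Write $x=(w,v,y)\in\mathbb R\times\mathbb R\times Y$, let $z$ be the complex coordinate of $y$, and set $x_k=(0,0,y_k)$. For large constants $K$ and $V$, define
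$$\phi:=\phi_0+KP,\qquad f(v):=-v|v|+2(v-V)_+^2,$$
$$F(v,y):=\phi(y)+f(v),\qquad W(w,y):=w+\chi(y).$$
Fix a smooth compactly supported function $\varsigma(x)$ that vanishes for $|z|\le1/4$ and equals $\pi/2$ near $\{\|x\|\le2,\ |z|=1\}$. Put
$$h(x):=(F+iW)\Big(\frac z{|z|}\sin\varsigma,\ \cos\varsigma\Big)\in\mathbb C^2\cong\mathbb R^4.$$
The second factor is a smooth unit vector that is constant outside a compact set. In particular,
$$\psi=\tfrac12(F^2+W^2),\qquad g_k=(b_k,0,a_kp_k).$$
By Step 2, the parameter (3) at $x_k$ is exactly $\mu_k$.

At $x_k$, with the index dropped, the subproblem (2) reads
$$\big(a+(p-b\nu)^Td_y\big)^2+\big(b+a\nu^Td_y+d_w\big)^2+\mu\|d\|^2.$$
At $d=(0,0,u)$, the two brackets equal $e$ and $0$, by (16) and (17). The gradient of this strictly convex function vanishes there, because $e(p-b\nu)+\mu u=0$. Hence $d_k=(x_{k+1}-x_k)/\alpha_k$.

*Step 5: the line search.* We compute
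$$\Delta_k=b_k^2+\frac{a_k}{e_k}\mu_k\|u_k\|^2\le(1+18C_0)b_k^2,$$
so $\alpha_k\Delta_k\le a_k\tau_k/2$. Also $a_k\tau_k/2\le\psi(x_k)-\psi(x_{k+1})\le2a_k\tau_k$. This proves (12).

At $x_k+t(x_{k+1}-x_k)$ with $t\ge1/\rho$, Lemma 3.3 gives
$$\psi-\psi(x_k)\ge a_k(F-a_k)+b_k(W-b_k)\ge\big(K\lambda^2(1-\rho)^2-C\big)t^2a_k\tau_k,$$
where $C$ does not depend on $K$. A large $K\geq1$ therefore yields (13), and LMLS generates the points $x_k$.

Both $r_k$ and $\|g_k\|$ are at least $b_k$, so the method continues while $b_k>\varepsilon$. The corresponding intervals $[a_{k+1},a_k]$ cover $\{G>\varepsilon\}$, and $\int da/\tau(a)\le2$ on each of them. This proves (14).

*Step 6: the assumptions.* Choose $V\ge2$ so large that $\|\nabla\phi\|\ge1$ wherever $\phi\ge V^2$. This is possible because $\nabla\phi=K\nabla P$ outside the ball of radius $3$. The gradients of $F$ and $W$ are Lipschitz, $F$ is coercive in $(v,y)$, and $\chi$ is bounded. Thus (H1) and (H2) hold with uniform constants.

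We have $\Omega\ne\emptyset$ because $F(1,y_0)=0$. Since $\chi$ is Lipschitz,
$$\operatorname{dist}(x,\Omega)\lesssim|W|+\operatorname{dist}((v,y),\{F=0\}).$$
Suppose that $|F|\le1$ is sufficiently small.

If $|v|>1$, then either $|f'(v)|\ge1$, or $|v-2V|<1/2$ and hence $\phi(y)\ge V^2$. In both cases $\|\nabla F\|\ge1$. By Lipschitz continuity of $\nabla F$, there is a zero of $F$ within distance $2|F|$ on the gradient line.

If $|v|\le1$, then $|\phi(y)|\le2$. Define $\tilde v$ by $\tilde v|\tilde v|=\phi(y)$. Then $F(\tilde v,y)=0$ and
$$|F(v,y)|\ge\tfrac12(|v|+|\tilde v|)\,|v-\tilde v|.$$
This gives $|v-\tilde v|\le\sqrt{2|F|}$, so (H3) holds with $\delta=1/2$. If $\underline a=1/2$, then $\tilde v\ge1/2$ and $|v-\tilde v|\le4|F|$, so (H3) holds with $\delta=1$. ∎

### 3.3 Slow convergence under a Lipschitz error bound

A variant of the construction accounts for the last term in (4).

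**Proposition 3.6.** *Let $\eta>3$. After increasing $\Lambda_0$, there is $(h,x_0)\in\mathcal H_1(\Lambda_0)$, with $h:\mathbb R^{m_0+5}\to\mathbb R^2$, such that $N_i(\varepsilon)\gtrsim\varepsilon^{3-\eta}$ for all $\varepsilon\le1/2$.*

*Proof.* Put $\tau(a)=2\kappa a^{\eta-2}$, $a_0=1$ and $a_{k+1}=a_k-\tau(a_k)$. Choose $\kappa\in\,]0,\bar\alpha]$ so small that (10) holds and $\tau(a)\ge\tau_k/2$ on $[a_{k+1},a_k]$. Let $\alpha_k$ be the largest element of $\mathcal A$ not exceeding $\kappa a_k^{\eta-3}$. Set $z_k=1$, $u_k=s_k/\alpha_k$ and $\mu_k=a_k^\eta$. By (11), for small $\lambda$,
$$\mu_k\|u_k\|^2\le\frac{8\lambda^2}{\rho^2\kappa}a_k^4\le\frac{a_k^4}{24}.$$
Thus the larger root $e_k$ of
$$(1+\mu_k+a_k^2)e^2-a_ke+(1+\mu_k)\mu_k\|u_k\|^2/a_k^2=0$$
belongs to $[a_k/6,a_k]$. Define
$$q_k:=\frac{\mu_ku_k}{a_k^2e_k},\qquad t_k:=\frac{a_k-a_k^2e_k}{1+\mu_k}\in[0,a_k].$$
The equation for $e_k$ says that $q_k^Tu_k-t_k=-e_k$. Moreover, $\|q_k\|\le6\|s_k\|/(\rho\kappa)$.

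Let $w_0=0$ and $w_{k+1}=w_k-\alpha_kt_k$. Then $0\le w_k-w_{k+1}\le\tau_k/2$, so $w_k\in[-1/2,0]$. By Lemma 3.3, there are interpolants $\phi_0$ of $(a_k-w_k,0)$ and $\chi$ of $(0,q_k)$. For large $K$ and $V$, put $\phi=\phi_0+KP$ and
$$W(w,y):=w+(-w-V)_+^2+\phi(y),\qquad h:=W\exp(i\Theta).$$
Here $\Theta$ is $w+\chi(y)$ multiplied by a fixed smooth compactly supported cutoff that equals $1$ on $\{|w|\le1,\ \|y\|\le2\}$.

At $x_k=(w_k,y_k)$, we have $r_k=a_k$ and $g_k=(a_k,0)$, so (3) gives $\mu_k$. The subproblem is
$$(a_k+d_w)^2+a_k^2(d_w+q_k^Td_y)^2+\mu_k\|d\|^2,$$
and its gradient vanishes at $(-t_k,u_k)$. Further, $\alpha_k\Delta_k=\alpha_ka_kt_k\le a_k\tau_k/2$, which gives (12). At the longer trial points,
$$W\ge a_k+\big(K\lambda^2(1-\rho)^2-C\big)t^2\tau_k,$$
which gives (13) for large $K$. Hence
$$N_i(\varepsilon)\ge\frac12\int_\varepsilon^1\frac{da}{\tau(a)}\gtrsim\varepsilon^{3-\eta}.$$

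Finally, $W$ is coercive, $\nabla h$ is Lipschitz, and $W(-1,y_0)=0$. If $|W|\le1$ and $|\partial_wW|<1/2$, then $\phi\ge V-1$, so $\|\nabla\phi\|\ge1$ for large $V$. Thus $\|\nabla W\|\ge1/2$ on $\{|W|\le1\}$. As in Step 6 above, (H1)–(H3) follow with $\delta=1$. ∎

## 4 The exact worst-case complexity

Let $\mathcal N_i(\varepsilon)$ and $\mathcal N_f(\varepsilon)$ be the suprema of $N_i(\varepsilon)$ and $N_f(\varepsilon)$ over $\mathcal H_\delta(\Lambda)$.

**Theorem 4.1.** *Let $\eta>0$, $\delta\in\,]0,1]$ and $\Lambda\ge\Lambda_0$. Uniformly in $\xi\in[0,1]$ and $0<\varepsilon\le\gamma_0/8$,*
$$\mathcal N_i(\varepsilon)\asymp B_\delta(\varepsilon).$$

*Proof.* The upper bound is Theorem 2.3. For the lower bound, apply Proposition 3.5 with
$$G(a)=\min\{2\varepsilon,\gamma_0(a-\underline a)\}.$$
If $\underline a=1/2$, then $G=2\varepsilon$ on $[3/4,1]$. Hence, for every $\delta$,
$$\mathcal N_i(\varepsilon)\gtrsim\varepsilon^{-2}/M_\varepsilon(1).$$
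Together with Proposition 3.6, this settles $\delta>1/2$. It also settles $\delta\le1/2$ when $\eta<2$, because $M_\varepsilon(r)\ge r^\eta M_\varepsilon(1)$ for $r\le1$.

If $\delta\le1/2$ and $\eta\ge2$, take $\underline a=0$. Then (14) gives
$$\mathcal N_i(\varepsilon)\gtrsim\varepsilon^{-2}\int_{2\varepsilon/\gamma_0}^1\frac{r^2\,dr}{M_\varepsilon(r)}.$$
The integrals over $[\varepsilon,2\varepsilon/\gamma_0]$ and $[2\varepsilon/\gamma_0,4\varepsilon/\gamma_0]$ both have order $\varepsilon^{3-\eta}$. The lower limit can therefore be replaced by $\varepsilon$. ∎

**Corollary 4.2.** *Fix $\xi$ and allow the constants to depend on it. For $\Lambda\ge\Lambda_0$, the exact orders as $\varepsilon\to0$ are as follows.*

| Parameters | $\mathcal N_i(\varepsilon)$ | $\mathcal N_f(\varepsilon)$ |
|---|---|---|
| $\xi=0$, any $\delta$ and $\eta$ | $\varepsilon^{-2-\eta}$ | $\varepsilon^{-2-\eta}\log(1/\varepsilon)$ |
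| $\xi>0,\ \delta\le1/2,\ \eta<3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\xi>0,\ \delta\le1/2,\ \eta=3$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $\xi>0,\ \delta\le1/2,\ \eta>3$ | $\varepsilon^{1-\eta}$ | $\varepsilon^{1-\eta}\log(1/\varepsilon)$ |
| $\xi>0,\ \delta>1/2,\ \eta<5$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\xi>0,\ \delta>1/2,\ \eta\ge5$ | $\varepsilon^{3-\eta}$ | $\varepsilon^{3-\eta}\log(1/\varepsilon)$ |

*Proof.* The middle column follows by evaluating (4). Iteration $k$ uses $\asymp\log(2+1/\alpha_k)$ evaluations. Since $\mu_k\ge\varepsilon^\eta$, (6) gives $\mathcal N_f\lesssim\mathcal N_i\log(1/\varepsilon)$.

In the second and fifth rows, an index in $I_R$ costs only $\mathcal O(\log(2+1/R))$ evaluations. With this weight, the sums of (7) and (8) used in Theorem 2.3 remain $\mathcal O(\varepsilon^{-2})$. The lagging indices cost $\mathcal O(\log^2(1/\varepsilon))$ in total.

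For the first row, the example in Theorem 4.1 with $\underline a=1/2$ has $\alpha_k\lesssim\varepsilon^\eta$ throughout. For the third, fourth and sixth rows, restrict the integrals that count iterations to $a\le\sqrt\varepsilon$. Their orders do not change. The iterations so counted satisfy $\alpha_k\le a_k^{\eta-1}$ in Proposition 3.5 and $\alpha_k\lesssim a_k^{\eta-3}$ in Proposition 3.6. Each therefore costs $\gtrsim\log(1/\varepsilon)$ evaluations. ∎

The exponents do not improve if the mapping is fixed before the accuracy is chosen.

**Corollary 4.3.** *For every $\xi$, $\eta$ and $\delta$, there is a single pair $(h,x_0)\in\mathcal H_\delta(\Lambda_0)$, with at most $m_0+6$ unknowns, such that $N_i(\varepsilon)=B_\delta(\varepsilon)^{1+o(1)}$ as $\varepsilon\to0$. For $\xi=0$, one can take $(h,x_0)\in\mathcal H_1(\Lambda_0)$ with*
$$N_i(\varepsilon)\gtrsim\frac{\varepsilon^{-2-\eta}}{\log^2(1/\varepsilon)}\quad\text{for all small }\varepsilon.$$

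*Proof.* In Proposition 3.5, take $\underline a=1/2$ and $G(a)=\gamma_0\exp(-1/(a-\frac12))$, which is $\gamma_0$-Lipschitz. The interval $\{\varepsilon<G\le2\varepsilon\}$ has length $\asymp\log^{-2}(1/\varepsilon)$, so
$$N_i(\varepsilon)\gtrsim\frac1{\varepsilon^2M_\varepsilon(1)\log^2(1/\varepsilon)}.$$
This covers all rows except the fourth and sixth. For the fourth, take $\underline a=0$ and $G(a)=\gamma_0a$, for which (14) gives $N_i(\varepsilon)\gtrsim\varepsilon^{1-\eta}$. For the sixth, use Proposition 3.6. ∎

## 5 An analytic example with two unknowns

The mappings of Section 3 are only required to have Lipschitz gradients. For $\xi=0$, the same slowdown occurs in an elementary least-squares problem with nonzero residual. Put $\gamma=2\varepsilon$ and $\zeta=\gamma^{1+\eta/2}$. Choose $\kappa\in[\rho,1]$ such that $\bar\alpha\kappa\gamma^{-\eta}=\rho^{j+1/2}$ for some integer $j$, and define
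$$h(s,u):=(\cos s,\ \sin s,\ F(s,u)),\qquad F(s,u):=1-\gamma s+\tfrac12\kappa u^2.\tag{18}$$

**Proposition 5.1.** *Let $\xi=0$ and $\theta_{\max}=0$, and let $\varepsilon$ be small. From every point with $|s|\le1$ and $\zeta\le|u|\le2\zeta$, LMLS needs $\gtrsim\varepsilon^{-2-\eta}$ iterations on (18). The same holds if backtracking is replaced by exact minimisation along $d_k$.*

*Proof.* Fix $c\in\,]0,1/2[$ such that $F^{1-\eta}\in[\rho^{1/8},\rho^{-1/8}]$ whenever $|F-1|\le c$. We show by induction that
$$\zeta/C_*\le|u_k|\le C_*\zeta\tag{19}$$
while $F\ge1-c$, for a suitable constant $C_*$. During the induction, all other constants are independent of $C_*$, and $o(1)$ refers to $\varepsilon\to0$ with $C_*$ fixed.

Under (19), $\mu=\gamma^\eta(F^\eta+o(1))$. The matrix of the subproblem is $\operatorname{diag}(1+\mu,\mu)+\nabla F\nabla F^T$, so
$$d=b\Big(\frac\gamma{1+\mu},-\frac{\kappa u}\mu\Big),\qquad b:=\frac F{1+\gamma^2/(1+\mu)+\kappa^2u^2/\mu}=F+o(1).$$
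Set
$$A:=\frac{\alpha b\kappa}\mu,\qquad S:=\frac{\gamma^2\mu}{\kappa^2(1+\mu)}\asymp\zeta^2,\qquad Q:=1+\frac S{u^2}.$$
A step of size $\alpha$ leads to
$$u^+=(1-A)u,\qquad F^+=F-A\kappa u^2(Q-A/2).\tag{20}$$

*Backtracking.* By (20), $F^+\ge F-o(1)$. The Armijo test therefore holds for $A\le(1-\sigma)Q$ and fails for $A>2(1-\sigma)Q$. The first trial has $A\asymp\gamma^{-\eta}$ and fails. Thus the accepted step satisfies
$$\rho(1-\sigma)Q\le A\le2(1-\sigma)Q.$$
The choice of $\kappa$ also ensures $|1-A|\ge1-\rho^{1/4}$.

There are constants $c_1\le1$ and $C_2\ge2$ such that $A\ge2$ when $|u|\le c_1\zeta$, and $A\le2$ when $|u|\ge C_2\zeta$. Hence $|u|$ never falls below $(1-\rho^{1/4})c_1\zeta$. This bounds $A$ by a constant $C_3$, and then $|u|$ never exceeds $(1+C_3)C_2\zeta$. The induction is complete.

*Exact minimisation.* Now $A=Q$, so $u^+=-S/u$. For $X_k:=\log|u_k|$, we obtain
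$$X_{k+1}=-X_k+\log S_k.$$
Since $\mu=F^\eta(\gamma^2+\kappa^2u^2)^{\eta/2}$, the partial derivatives of $\log S$ with respect to $X$ and $\log F$ lie in $[0,1]$ and $[0,\eta]$, respectively, in the range (19). Therefore
$$|X_{k+1}-X_k|\le|X_k-X_{k-1}|+\eta\log(F_{k-1}/F_k).$$
Summation bounds $|X_{k+1}-X_k|$ by a constant. Together with $X_{k+1}+X_k=2\log\zeta+\mathcal O(1)$, this proves (19).

In both cases, (19) and (20) show that an iteration lowers $F$ by $\mathcal O(\zeta^2)$. Initially $F=1+o(1)$, and while $F\ge1-c$ we have $\|h\|\ge1$ and $\|\nabla\psi\|\ge F\gamma>\varepsilon$. Thus $\gtrsim\zeta^{-2}\asymp\varepsilon^{-2-\eta}$ iterations are needed. ∎

In this example, the Gauss–Newton matrix misses the curvature in $u$, which forces $\alpha_k\asymp\mu_k$. It also overestimates the curvature in $s$, where almost all of the gradient lies. The step in $s$, which is already short, is then reduced by the same factor $\mu_k$.

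## 6 Conclusion and further research

We have found the exact order of the iteration and evaluation complexities of LMLS for all values of $\xi$, $\eta$ and $\delta$. The term $\xi\|h\|^\eta$ in (3) is indispensable for a bound of order $\varepsilon^{-2}$. With it, that iteration bound holds precisely for $\eta<3$ if $\delta\le1/2$, and for $\eta\le5$ if $\delta>1/2$.

The experiments in [2] use $\eta=1.2$ and reduce $\xi$ to $10^{-10}$. For these final values, (4) has order $\varepsilon^{-3.2}$ down to $\varepsilon=\xi^{1/\eta}\approx5\cdot10^{-9}$, a range that includes the tolerance $10^{-6}$ used there. This is a worst-case statement, and we do not know whether mappings arising from reaction networks can exhibit it. The optimal dependence of the constants on $\Lambda$ and $\theta_{\max}$ also remains open.
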